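\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tqed}{\hfill$\Box$}
\renewcommand{\hat}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{A Kiefer--Wolfowitz theorem in every dimension,\\ with an application to smoothed isotonic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least squares estimator of a regression function on $[0,1]^d$, $d\ge2$, that decreases in each variable, under a uniform random design. Let $F_n$ be the multiparameter partial sum process of the responses and $\hat F_n$ that of the fitted values. For smooth, strictly decreasing regression functions, the supremum distance between them has exact order $n^{-1/2}(\log n)^{3/4}$ if $d=2$ and $n^{-1/d}$ if $d\ge3$, so the literal analogue of the Kiefer--Wolfowitz theorem is false. Our main result is that it fails only by a deterministic term: in every dimension, $\hat F_n-F_n$ is uniformly within $O_p(n^{-1/2-c})$ of its expectation, for some $c>0$. This gives a Donsker theorem for the integrated estimator. We then determine when the estimator can be smoothed without loss. At the optimal bandwidth, the smoothed isotonic estimator is equivalent to the ordinary kernel estimator, for all such regression functions, if and only if $d\le3$. It attains the rate $n^{-2/(d+4)}$ if and only if $d\le4$.
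\end{abstract}

\section{Introduction}

Kiefer and Wolfowitz~\cite{KW} proved that, under strict concavity, the empirical distribution function and its least concave majorant differ by at most $n^{-2/3}$, up to a logarithmic factor. This is negligible compared with $n^{-1/2}$, so the integrated Grenander estimator inherits the first order theory of a sum of independent variables. Versions for monotone regression are due to Durot and Tocquet~\cite{DT} and Pal and Woodroofe~\cite{PW}. For other models see \cite{BW,WW}, and for later refinements see \cite{Fang,LM}. Durot and Lopuha\"a~\cite{DL} proved a theorem that covers many of these models at once. They deduced that a smoothed Grenander type estimator is equivalent to the ordinary kernel estimator, extending work of Mukerjee~\cite{Muk} and Mammen~\cite{Mam}. One thus has an estimator that is smooth, monotone, rate optimal and asymptotically normal.

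All these results concern functions of one variable, and their proofs use the geometry of a majorant on an interval. With $d\ge2$ covariates the isotonic least squares estimator is still the standard estimator, but it is no longer the slope of a majorant. Its risk is of order $n^{-1/d}$ in the worst case, up to logarithms; see Chatterjee, Guntuboyina and Sen~\cite{CGS}, Han, Wang, Chatterjee and Samworth~\cite{HWCS} and Han~\cite{Han}. Han and Zhang~\cite{HZ} obtained pointwise limit laws for a different estimator, the block estimator of \cite{DZ,FLN}. Westling, van der Laan and Carone~\cite{WLC} studied the isotonic projection of a preliminary estimator, which corresponds to smoothing first and isotonizing afterwards. Risk bounds say little about the fluctuations of integrals of the least squares estimator. They control these only to the order $n^{-1/(2d)}$, and the class of bounded monotone functions is not a Donsker class when $d\ge2$.

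Here we settle what becomes of the Kiefer--Wolfowitz theorem, and of its application to smoothing, for regression with a uniform design in dimension $d\ge2$. The difference between the integrated estimator and its naive counterpart is of larger order than $n^{-1/2}$, but its random part is of smaller order than $n^{-1/2}$, whatever the dimension. The equivalence between the smoothed isotonic estimator and the kernel estimator survives in dimensions two and three, and is lost from dimension four on.

As in \cite{DL}, the key step is a localization lemma, but its proof is of another kind. We use the fact that diagonal affine maps with determinant one preserve both the coordinatewise order and Lebesgue measure. This symmetry is familiar from the theory of longest increasing chains \cite{Ham,CEH}. Shear symmetries play a comparable role for minimal surfaces in random media \cite{DEHP,OPW}. Differentiating along the symmetries shows that the estimator pools only nearby observations. The same symmetries, combined with a touching argument in the style of viscosity solutions, give a pointwise bound on the bias.

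Section~\ref{sec:main} describes the model and states the Kiefer--Wolfowitz theorem. Smooth monotone estimation is treated in Section~\ref{sec:smooth}, and all proofs are in Section~\ref{sec:proofs}.

\section{A Kiefer--Wolfowitz theorem in dimension $d\ge2$}\label{sec:main}

\subsection{The setting}

Let $I=[0,1]^d$ with $d\ge2$, let $I_\delta=[\delta,1-\delta]^d$, and let $\one=(1,\dots,1)$. We write $x\le y$ if $x_j\le y_j$ for all $j$, and $[x,y]$ for the box with these corners. A function $u$ is \emph{decreasing} if $x\le y$ implies $u(x)\ge u(y)$. A \emph{lower set} is a set with a decreasing indicator, and an \emph{upper set} is the complement of a lower set. We observe
\[
Y_i=f(X_i)+\eps_i,\qquad i=1,\dots,n,
\]
under the following assumptions.
\begin{enumerate}
\item[(A1)] The function $f$ is twice continuously differentiable on a neighborhood of $I$. On $I$ we have $|f|\le\Lambda$, $\Lambda^{-1}\le-\partial_jf\le\Lambda$ and $|\partial_j\partial_kf|\le\Lambda$, for all $j,k$ and some $\Lambda\ge1$.
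\item[(A2)] The $X_i$ are independent and uniformly distributed on $I$.
\item[(A3)] The $\eps_i$ are i.i.d.\ and independent of the $X_i$, with mean zero, variance $\sigma^2$ and a density $p$. The function $T(z)=\int_z^\infty up(u)\md u$ is bounded by a constant multiple of $p(z)$.
\end{enumerate}
Assumption (A3) holds for normal errors, and for centered errors on a bounded interval with a density bounded away from zero. Since $T'(z)=-zp(z)$, it implies sub-Gaussian tails.

The estimator $\hat f_n$ minimizes $\sum_i(Y_i-u(X_i))^2$ over decreasing $u$. This defines it at the design points. We extend it by $\hat f_n(x)=\max\{\hat f_n(X_i):X_i\ge x\}$, where an empty maximum is the smallest fitted value. The naive and the isotonic estimators of $F(x)=\int_{[0,x]}f$ are
\[
F_n(x)=\frac1n\sum_{i=1}^nY_i1\{X_i\le x\},\qquad
\hat F_n(x)=\frac1n\sum_{i=1}^n\hat f_n(X_i)1\{X_i\le x\}.
\]
For $d=1$ these would be the heights of the cumulative sum diagram and of its least concave majorant. In every dimension $\hat F_n\ge F_n$. Finally, put
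\[
b_n(x)=\E\hat F_n(x)-F(x),\qquad
r_n=\begin{cases}n^{-1/2}(\log n)^{3/4},&d=2,\\ n^{-1/d},&d\ge3.\end{cases}
\]

\subsection{Main results}\label{subsec:main}

\begin{theorem}\label{th:KW}
Assume (A1)--(A3). For every $d\ge2$,
\[
\E\Big[\sup_{x\in I}\big|\hat F_n(x)-F_n(x)-b_n(x)\big|\Big]
=O\Big(n^{-1/2}\,r_n^{1/12}(\log n)^{1/2}\Big)=o(n^{-1/2}).
\]
\end{theorem}

To state the localization result behind this theorem, join two comparable design points if they have the same fitted value, and call the connected components \emph{blocks}. The vector of fitted values is the projection of $(Y_1,\dots,Y_n)$ on a polyhedral cone. It is therefore differentiable almost everywhere, and its Jacobian $\Pi$ is the orthogonal projection on the span of the active face; see \cite{MW}. Thus $\Pi_{ij}=1/m$ if $X_i$ and $X_j$ lie in the same block of $m$ points, and $\Pi_{ij}=0$ otherwise.

Consistency only forces a block to lie near a level surface of $f$. For $d\ge2$ it could still extend across the whole cube. The next lemma rules this out for most design points.

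\begin{lemma}\label{lem:local}
Assume (A1)--(A3). Then
\[
\E\Big[\frac1n\sum_{i,j}\Pi_{ij}|X_i-X_j|^2\Big]=O(r_n^{1/2}).
\]
\end{lemma}

The deterministic term in Theorem~\ref{th:KW} cannot be dropped for any $f$, because $n^{1/2}r_n\to\infty$.

\begin{theorem}\label{th:order}
Assume (A1)--(A3). There are positive $c,C$ such that $cr_n\le\sup_{x\in I}b_n(x)\le Cr_n$ for large $n$. Moreover, $\sup_I|\hat F_n-F_n|/\sup_Ib_n\to1$ in probability.
\end{theorem}

Hence $\hat F_n$ is not $\sqrt n$-consistent in the supremum norm. Around its mean, however, it has the same limit as $F_n$.

\begin{corollary}\label{cor:donsker}
Assume (A1)--(A3). Then $\sqrt n(\hat F_n-\E\hat F_n)$ converges in distribution in $\ell^\infty(I)$ to the centered Gaussian process with covariance
\[
\int_{[0,x\wedge y]}(\sigma^2+f^2)-F(x)F(y).
\]
For every bounded measurable $\varphi$, the statistic $S_n=n^{-1}\sum_i\varphi(X_i)\hat f_n(X_i)$ satisfies $\sqrt n(S_n-\E S_n)\to N\big(0,\Var(\varphi(X_1)Y_1)\big)$ in distribution.
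\end{corollary}

\subsection{Discussion}

Increasing transformations of the separate covariates only reparametrize $F_n$ and $\hat F_n$. Theorems~\ref{th:KW} and~\ref{th:order} therefore also hold for independent covariates with positive, continuously differentiable densities on compact intervals. Dependent covariates, lattice designs and the multivariate Grenander density estimator are not covered, since the proof of Lemma~\ref{lem:local} uses an exact symmetry of the design and the errors. We do not claim that the exponents in Theorem~\ref{th:KW} and Lemma~\ref{lem:local} are optimal.

\section{Estimating a smooth monotone function of several variables}\label{sec:smooth}

Let $K$ be a probability density supported on $[-1,1]^d$, with three continuous derivatives and $K(-u)=K(u)$. For a bandwidth $h=h_n\to0$, put $K_h(u)=h^{-d}K(u/h)$. The smoothed isotonic estimator
\[
\hat f_{ns}(t)=\int K_h(t-x)\hat f_n(x)\md x,\qquad t\in I_h,
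\]
is smooth and decreasing. We compare it with the ordinary kernel estimator and its linearization,
\[
\widetilde f_n(t)=\frac{\sum_iK_h(t-X_i)Y_i}{\sum_iK_h(t-X_i)},\qquad
\bar f_n(t)=(K_h*f)(t)+\frac1n\sum_{i=1}^nK_h(t-X_i)\eps_i .
\]
If $nh^d/\log n\to\infty$, then
\begin{equation}\label{eq:NW}
\widetilde f_n-\bar f_n=o_p\big((nh^d)^{-1/2}\big),
\end{equation}
both at each interior point and in $L^1(I_\delta)$. Indeed, $n^{-1}\sum_iK_h(t-X_i)\to1$ uniformly on $I_\delta$ in probability, and $n^{-1}\sum_iK_h(t-X_i)\{f(X_i)-(K_h*f)(t)\}$ is centered with variance $O(h^2/(nh^d))$. The error of $\widetilde f_n$ is of order $h^2+(nh^d)^{-1/2}$. For $h$ of order $n^{-1/(d+4)}$ this is the optimal rate $n^{-2/(d+4)}$ for twice differentiable functions \cite{Stone}.

In \cite{DL}, the comparison follows from the Kiefer--Wolfowitz bound by integration by parts. Here that argument gives only $O_p(r_nh^{-d})$, which is too large. We use a pointwise bound on the bias instead. For the bias in dimension one, see Dai, Song, Barber and Raskutti~\cite{DSBR}.

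\begin{theorem}\label{th:bias}
Assume (A1)--(A3) and let $\delta>0$. There is a constant $C$, depending only on $d,\Lambda,\delta$ and $p$, such that
\[
\sup_{t\in I_\delta}|\E\hat f_n(t)-f(t)|\le Cr_n,\qquad n\ge2.
\]
\end{theorem}

Because this bound is uniform in $f$, it also controls the fluctuations of local averages.

\begin{theorem}\label{th:compare}
Assume (A1)--(A3), $h\to0$ and $r_n=O(h^2)$. For every $\delta>0$ and every multi-index $l$ with $|l|\le1$,
\[
\sup_{t\in I_\delta}\E\big|\partial^l\hat f_{ns}(t)-\partial^l\bar f_n(t)\big|
=h^{-|l|}\,O\Big(r_n+\frac{r_n^{1/2}}{h}\,(nh^d)^{-1/2}\Big).
\]
\end{theorem}

The difference is thus negligible as soon as $r_n=o(h^2)$. The optimal bandwidth satisfies this exactly when $d\le3$.

\begin{corollary}\label{cor:clt}
Assume (A1)--(A3), and let $t\in(0,1)^d$ and $c>0$.
\begin{enumerate}
\item[(i)] If $d\in\{2,3\}$ and $h=cn^{-1/(d+4)}$, then $\hat f_{ns}(t)-\widetilde f_n(t)=o_p(n^{-2/(d+4)})$ and, in distribution,
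\[
n^{2/(d+4)}\big(\hat f_{ns}(t)-f(t)\big)\to
N\Big(\frac{c^2}2\sum_{j,k}\partial_j\partial_kf(t)\int u_ju_kK(u)\md u,\ \frac{\sigma^2}{c^d}\int K^2\Big).
\]
\item[(ii)] If $d\ge4$ and $h=cn^{-1/(2d)}$, then $\E|\hat f_{ns}(t)-f(t)|=O(n^{-1/d})$, uniformly on each $I_\delta$.
\end{enumerate}
\end{corollary}

The term $r_n$ in Theorem~\ref{th:compare} cannot be improved, and no choice of bandwidth removes it.

\begin{theorem}\label{th:negative}
Assume (A2) and (A3). There exist an infinitely differentiable $f$ satisfying (A1), and $c,\delta>0$, with the following property. For every sequence $h\to0$, with probability tending to one,
\[
\int_{I_\delta}|\hat f_{ns}-\bar f_n|\ge cr_n
\qquad\text{and}\qquad
\int_{I_\delta}|\hat f_{ns}-f|\ge cr_n .
\]
\end{theorem}

In dimension four, $\hat f_{ns}$ therefore attains the optimal rate $n^{-1/4}$ but is in general not equivalent to $\widetilde f_n$. For $d\ge5$, the best rate it can guarantee is $n^{-1/d}$, which is polynomially slower than that of the kernel estimator.

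\section{Proofs}\label{sec:proofs}

Throughout, $n$ is sufficiently large and
\[
\ell=r_n^{1/2},\qquad \gamma_n=n^{-1}(\log n)^2,\qquad e=\hat f_n-f .
\]
Note that $\ell^{d+1}\ge n^{-3/4}$. The constants $c,C>0$ may change between occurrences. They depend only on $d,\Lambda,p$, and on $\delta$ and $K$ where these appear. The constants $c_0,C_0,C_1$ depend only on $d$ and $p$. We write $|A|$ for the volume of $A$, and
\[
G_n(\varphi)=\frac1n\sum_i\varphi(X_i),\quad
M_n(\varphi)=\frac1n\sum_i\varphi(X_i)\eps_i,\quad
D_n(\varphi)=\frac1n\sum_i\varphi(X_i)\big(\hat f_n(X_i)-Y_i\big).
\]
Sets are identified with their indicators, so that $\hat F_n(x)-F_n(x)=D_n([0,x])$. Also $D_n(\varphi)=G_n(\varphi e)-M_n(\varphi)$. We put $\langle\varphi,\psi\rangle_n=G_n(\varphi\psi)$, with norm $\|\cdot\|_n$, and let $\Pi$ act on functions through their values at the design points.

We use two standard facts. First, if $u$ is decreasing on the design points, then so is $\hat f_n+\eta u1\{\hat f_n=s\}$ for small $\eta>0$. Hence
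\begin{equation}\label{eq:opt}
D_n\big(u1\{\hat f_n=s\}\big)\ge0\qquad\text{for all }s .
\end{equation}
In particular $D_n(u)\ge0$, and $D_n(1)=D_n(\hat f_n)=0$. Second, by \cite[Chapter~1]{RWD},
\begin{equation}\label{eq:minmax}
\hat f_n(X_i)=\min_{U\ni X_i}\max_{L\ni X_i}\bar Y_{L\cap U}=\max_{L\ni X_i}\min_{U\ni X_i}\bar Y_{L\cap U},
\end{equation}
where $L$ and $U$ range over lower and upper sets, and $\bar Y_A$ is the average response in $A$. So keeping only the observations in an upper set can only increase their fitted values. Keeping only those in a lower set can only decrease them.

\subsection{Preliminary bounds}

Let $\eta_i$ be independent random signs, independent of the design. It is known that
\begin{equation}\label{eq:known}
\E\sup_L\Big|\sum_{i\le m}\eta_i1_L(X_i)\Big|=O(mr_m),
\end{equation}
where $L$ ranges over lower sets. For $d\ge3$ this follows by desymmetrization from \cite[Theorem~2.3]{Han}, applied to lower sets, whose entropy exponent is $d-1$. For $d=2$ it is the up-right matching bound of Leighton and Shor~\cite{LS}. In that case Shor~\cite{Shor} proved a lower bound of the same order, valid without the absolute value.

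\begin{lemma}\label{lem:event}
There are a constant $C_0$ and an event $\Omega_n$, with $\prob(\Omega_n)\ge1-n^{-10}$, on which $\max_i|\eps_i|\le C_0\log n$ and
\begin{equation}\label{eq:maximal}
|M_n(L\cap Q)|+\big|G_n(L\cap Q)-|L\cap Q|\big|\le C_0\big(r_n|Q|^{1-1/d}+\gamma_n\big),
\end{equation}
for all boxes $Q\subset I$ and all lower or upper sets $L$.
\end{lemma}

\paragraph{Proof.}
In this proof $C$ depends only on $d$ and $p$. Fix $Q$, and let $Z_Q$ be the supremum of the left side of \eqref{eq:maximal} over lower sets. Condition on the number of design points in $Q$ and rescale $Q$ to $I$. By \eqref{eq:known}, symmetrization, the multiplier inequality \cite[Lemma~2.9.1]{VW} and Jensen's inequality,
\[
\E Z_Q\le Cr_n|Q|^{1-1/d}+C(|Q|/n)^{1/2}.
\]
Talagrand's inequality for sub-exponential summands \cite[Theorem~4]{Ada} gives
\[
Z_Q\le2\E Z_Q+C(|Q|\log n/n)^{1/2}+C\gamma_n
\]
outside an event of probability $n^{-2d-11}$. The middle term is at most $C(r_n|Q|^{1-1/d}+\gamma_n)$. This is clear for $d=2$, and for $d\ge3$ it follows from $(m\log n)^{1/2}\le m^{2/3}+(\log n)^2$ with $m=n|Q|$.

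Now take a union bound over the boxes with corners in $n^{-1}\mathbb Z^d$. Any box $Q$ lies in such a box $Q'$ with $|Q'|\le|Q|+2d/n$. For a lower or upper set $L$, the set $L\cap Q$ is the difference of two nested lower subsets of $Q'$. This gives \eqref{eq:maximal}. The bound on the errors follows from their tails. \tqed

\medskip
By Young's inequality, on $\Omega_n$ all boxes satisfy
\begin{equation}\label{eq:count}
\big|G_n(Q)-|Q|\big|\le|Q|/2+C\gamma_n .
\end{equation}
The quantities that we bound on $\Omega_n$ are always at most $Cn(1+\max_i|\eps_i|)^2$. The complement of $\Omega_n$ therefore contributes $O(n^{-2})$ to their expectations, and we omit this contribution.

\begin{lemma}\label{lem:apriori}
The following hold on $\Omega_n$.
\begin{enumerate}
\item[(i)] If $z\in I$ and $|s-f(z)|\le d\Lambda\ell$, then
\begin{align*}
G_n\big((\hat f_n-s)_+1_{[z,\one]}\big)+\big|D_n([z,\one]\cap\{\hat f_n>s\})\big|&\le C\ell^{d+1},\\
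G_n\big((s-\hat f_n)_+1_{[0,z]}\big)+\big|D_n([0,z]\cap\{\hat f_n\le s\})\big|&\le C\ell^{d+1}.
\end{align*}
\item[(ii)] We have $|e|\le C\ell$ on $I_\ell$, and $G_n(|e|1_Q)\le C\ell^{d+1}$ for every box $Q\subset I$ with sides at most $\ell$.
\item[(iii)] For every partition of $I$ into $N$ boxes $Q$,
\[
D_n(f)+\|e\|_n^2\le2C_0r_n\sum_Q\osc_Q(f)\,|Q|^{1-1/d}+CN\ell^{d+1}\log n .
\]
In particular $\|e\|_n^2\le Cr_n$, and $|D_n(\varphi)|\le Cr_n\|\nabla\varphi\|_\infty$ for $\varphi\in C^1$.
\item[(iv)] Let $\varphi\in C^1$ vanish outside a cube $Q\subset I_\ell$ of side $w$, where $r_nw^{d-1}\ge\gamma_n$. Then
\[
\Big|G_n(\varphi e)-\int\varphi e\Big|\le C_1r_nw^d\,\|\nabla\varphi\|_\infty\big(\osc_Q(f)+C\ell\big).
\]
\end{enumerate}
\end{lemma}

\paragraph{Proof.}
(i) We prove the first bound; the second is its mirror image. Let $A=[z,\one]\cap\{\hat f_n>s\}$. By \eqref{eq:opt} we have $D_n(A)\le0$. Hence the left side equals
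\begin{equation}\label{eq:orthant}
\frac1n\sum_{X_i\in A}(Y_i-s)\le M_n(A)+d\Lambda\ell\,G_n(A)-\Lambda^{-1}G_n\big(|\cdot-z|_1\,1_A\big).
\end{equation}
Let $J_0=[0,1/n]$ and $J_m=(2^{m-1}/n,2^m/n]$ for $m\ge1$. Partition $[z,\one]$ into the boxes $Q_k=I\cap(z+\prod_jJ_{k_j})$, of which at most $C(\log n)^d$ are nonempty. A box with $\min_jk_j\le1$ has volume at most $1/n$ and contributes at most $C\gamma_n$ to the first two terms.

For the other boxes put $w_j=2^{k_j-1}/(n\ell)$, $v=\prod_jw_j$ and $w_*=\max_jw_j$, so that $|Q_k|\le\ell^dv$. If $A$ meets $Q_k$, then $A$ contains $Q_{k-\one}$. That box has volume $2^{-d}\ell^dv$, and $|y-z|_1\ge\ell w_*/2$ on it. By \eqref{eq:maximal} and \eqref{eq:count}, the right side of \eqref{eq:orthant} is therefore at most
\[
\ell^{d+1}\sum_k\big(Cv^{1-1/d}+Cv-cw_*v\big)_++C(\log n)^d\gamma_n .
\]
The terms with $w_*\le1+2C/c$ have a bounded sum, since each $w_j$ runs through a geometric progression. Any other term vanishes unless $v\le Cw_*^{-d}$. In that case it is at most
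\[
Cv^{1/8}v^{3/8}\le C\prod_jw_j^{1/8}(1+w_j)^{-3/8},
\]
which again has a bounded sum. This proves (i).

(ii) The second claim follows from (i) at the lowest and highest corners of $Q$. By monotonicity, (i) also gives
\begin{equation}\label{eq:point}
\big(\hat f_n(x)-f(z)\big)G_n([z,x])\le C\ell^{d+1}\qquad\text{for }z\le x .
\end{equation}
Taking $z=x-\ell\one$ yields $e(x)\le C\ell$ on $I_\ell$. The lower bound is symmetric.

(iii) Since $D_n(\hat f_n)=0$, we have $D_n(f)+\|e\|_n^2=M_n(e)$. On each $Q$, let $u$ be $\hat f_n$ truncated to $[\inf_Qf,\sup_Qf]$. By (i),
\[
|M_n((\hat f_n-u)1_Q)|\le C\ell^{d+1}\log n .
\]
Both $u$ and $f$ are decreasing. Integrating \eqref{eq:maximal} over their level sets gives
\[
|M_n((u-f)1_Q)|\le2C_0\osc_Q(f)\big(r_n|Q|^{1-1/d}+\gamma_n\big).
\]
Summing over $Q$ proves the inequality. With $N=1$ it bounds both $D_n(f)\ge0$ and $\|e\|_n^2$ by $Cr_n$. The last claim follows because $\Lambda\|\nabla\varphi\|_\infty f\pm\varphi$ are decreasing.

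(iv) On $Q$, adding and subtracting an affine function expresses $\varphi$ as the difference of two nonnegative decreasing functions bounded by $3dw\|\nabla\varphi\|_\infty$. By (ii), $e$ is the difference of two nonnegative decreasing functions bounded by $\osc_Q(f)+C\ell$. The four products are decreasing. Integrate \eqref{eq:maximal} over their level sets. \tqed

\medskip
We next bound the effect of one observation. Let $\hat f^{(i)}$ be the estimator computed without observation $i$, and put $y_i=\hat f^{(i)}(X_i)$. Let $Z=nD_n(\varphi)$, and let $Z^{(i)}$ be the corresponding sum for the sample without observation $i$. If $Y_i$ is replaced by $y_i$, the fit coincides with $\hat f^{(i)}$ at all design points and the $i$th residual is zero. Consequently, almost surely,
\begin{equation}\label{eq:loo}
Z-Z^{(i)}=\int_{y_i}^{Y_i}\big(\Pi^{i,y}\varphi-\varphi\big)(X_i)\md y,
\end{equation}
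where $\Pi^{i,y}$ is the Jacobian when $Y_i$ is replaced by $y$.

\begin{lemma}\label{lem:loo}
We have $\E(y_i-f(X_i))^2\le C\ell$. If $q(y)\in[0,1]$ is a measurable function of $y$, the design and $(Y_j)_{j\ne i}$, then
\begin{equation}\label{eq:q}
\E\Big(\int_{y_i}^{Y_i}q(y)\md y\Big)^2\le C\,\E q(Y_i)^2+C\ell^d .
\end{equation}
If $|\varphi|\le1$, then
\begin{equation}\label{eq:var}
\Var D_n(\varphi)\le\frac Cn\Big(\E\|\varphi-\Pi\varphi\|_n^2+\ell^d\Big).
\end{equation}
\end{lemma}

\paragraph{Proof.}
Choose $\delta_0\in(0,1)$ with $T\ge T(0)/2$ on $[-\delta_0,\delta_0]$. Put $z_0=y_i-f(X_i)$, which is independent of $\eps_i$.

Suppose first that $|z_0|\le\delta_0$. By the Cauchy--Schwarz inequality, the expectation over $\eps_i$ of the squared integral is at most $\int q(f(X_i)+z)^2\omega(z)\md z$, where
\[
\omega(z)=\int|u-z_0|\,1\{z\text{ lies between }z_0\text{ and }u\}\,p(u)\md u .
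\]
For $|z|>\delta_0$ we have $\omega(z)\le2T(z)$. For $|z|\le\delta_0$ we have $\omega(z)\le\E|\eps_1|+1\le CT(z)$. So $\omega\le Cp$ by (A3), and this case contributes at most $C\E q(Y_i)^2$.

Next, work on the event of Lemma~\ref{lem:event} for the sample without observation $i$. Suppose $\hat f^{(i)}(x)>f(x)+\delta_0$. Apply \eqref{eq:point} with $z_j=(x_j-\delta_0/(2d\Lambda))_+$, and then \eqref{eq:count}. This gives $\prod_jx_j\le C\ell^{d+1}$. Likewise, $\hat f^{(i)}(x)<f(x)-\delta_0$ implies $\prod_j(1-x_j)\le C\ell^{d+1}$. Hence
\[
\prob(|z_0|>\delta_0)\le C\ell^{d+1}(\log n)^{d-1}.
\]
On $\Omega_n$ both $|z_0|$ and $|Y_i-y_i|$ are at most $C\log n$. So the case $|z_0|>\delta_0$ contributes at most $C\ell^d$ to \eqref{eq:q} and to $\E z_0^2$. This proves \eqref{eq:q}. The bound on $\E z_0^2$ now follows from Lemma~\ref{lem:apriori}(ii) and $|I\setminus I_{2\ell}|\le C\ell$.

Finally, \eqref{eq:var} follows from \eqref{eq:loo}, \eqref{eq:q} and the Efron--Stein inequality $\Var Z\le\sum_i\E(Z-Z^{(i)})^2$. \tqed

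\subsection{Proofs for Subsection \ref{subsec:main}}

\paragraph{Proof of Lemma \ref{lem:local}.}
Let $\alpha,\lambda\in\R^d$ satisfy $\alpha\ge0$, $\alpha+\lambda\ge0$ and $\sum_j\lambda_j=0$. For $\eta\ge0$ define
\[
(A_\eta x)_j=\exp(\eta\lambda_j)x_j+\eta\alpha_j,\qquad
\xi_j(x)=\alpha_j+\lambda_jx_j,\qquad v=-\xi\cdot\nabla f .
\]
The map $A_\eta$ preserves order and volume. For small $\eta$, the box $I\cap A_\eta I=[\eta\alpha,\one]$ is an upper subset of $I$ and a lower subset of $A_\eta I$.

Consider a second sample of size $n$, with the same regression function and uniform design on $A_\eta I$. Since both boxes have volume one, we can couple the samples so that they coincide in $[\eta\alpha,\one]$. Two applications of \eqref{eq:minmax} show that, at the common design points, the second fit is at least the first. Moreover, the second sample is distributed as $(A_\eta X_i,f(A_\eta X_i)+\eps_i)_{i\le n}$.

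Let $u_\eta$ be the isotonic fit to $(X_i,f(A_\eta X_i)+\eps_i)_{i\le n}$. Let $\varphi\ge0$ be a $C^1$ function with compact support in $(0,1)^d$. For small $\eta>0$ the coupling gives
\[
\E G_n\big((\varphi\circ A_\eta)u_\eta\big)\ge\E G_n(\varphi\hat f_n),
\]
with equality at $\eta=0$. By \eqref{eq:minmax}, the fit is Lipschitz in the responses for the supremum norm. We may therefore differentiate at $\eta=0$ under the expectation, and obtain
\[
\E G_n\big((\xi\cdot\nabla\varphi)\hat f_n\big)-\E\langle\varphi,\Pi v\rangle_n\ge0 .
\]
As $\operatorname{div}\xi=0$, integration by parts gives $\E G_n((\xi\cdot\nabla\varphi)f)=\int\varphi v=\E\langle\varphi,v\rangle_n$. Thus
\begin{equation}\label{eq:ward}
\E\langle\varphi,\Pi v-v\rangle_n\le\E G_n\big((\xi\cdot\nabla\varphi)e\big).
\end{equation}

Take $\varphi=\chi\cdot(\max_Iv-v)$. Here $\chi$ is a smooth cutoff with values in $[0,1]$ and compact support in $(0,1)^d$, equal to one on $I_\ell$, with $|\nabla\chi|\le C/\ell$. Since $\Pi$ is an orthogonal projection that preserves constants,
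\[
\langle\max_Iv-v,\Pi v-v\rangle_n=\|v-\Pi v\|_n^2 .
\]
Since $|\Pi v-v|\le C$, inserting $\chi$ changes the expectation by at most $C\ell$. By Lemma~\ref{lem:apriori}(ii), the right side of \eqref{eq:ward} is at most
\[
C\,\E G_n(|e|)+C\ell^{-1}\E G_n(|e|1_{I\setminus I_\ell})\le C\ell .
\]
We conclude that
\begin{equation}\label{eq:conserved}
\E\Big[\frac1n\sum_{i,j}\Pi_{ij}\big(v(X_i)-v(X_j)\big)^2\Big]=2\E\|v-\Pi v\|_n^2\le C\ell .
\end{equation}

Write $a_j=-\partial_jf$. The admissible functions $v$ include $a_j$ and $x_ja_j+(1-x_k)a_k$ for $j\ne k$. The bound \eqref{eq:conserved} also holds for $v=f$, because $\Pi\hat f_n=\hat f_n$ implies $\|f-\Pi f\|_n\le\|e\|_n$. It remains to show that $|x-x'|\le Cm$ for $x,x'\in I$, where $m$ is the maximum of $|v(x)-v(x')|$ over these finitely many functions.

If $x$ and $x'$ are comparable, then $|x-x'|\le\Lambda|f(x)-f(x')|$. Otherwise the numbers $z_j=a_j(x)(x_j-x_j')$ take both signs. With $\psi(x)=x_ja_j(x)-x_ka_k(x)$ we have
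\[
z_j-z_k=\psi(x)-\psi(x')-x_j'\{a_j(x)-a_j(x')\}+x_k'\{a_k(x)-a_k(x')\},
\]
so that $|z_j-z_k|\le4m$. Hence $|z_j|\le4m$ and $|x_j-x_j'|\le4\Lambda m$ for all $j$. \tqed

\paragraph{Proof of Theorem \ref{th:KW}.}
Put $\rho=\ell^{1/3}$ and $Z_x=nD_n([0,x])$, so that $\E Z_x=nb_n(x)$. Define
\[
N_x=\bigcup_j\{y\in I:|y_j-x_j|\le\rho\},\qquad
q_i(y)=\sum_j\Pi_{ij}^{i,y}1\{|X_j-X_i|>\rho\}.
\]
For $\varphi=1_{[0,x]}$, the integrand in \eqref{eq:loo} is at most $1_{N_x}(X_i)+q_i(y)$ in absolute value. Therefore $\Delta_{i,x}=Z_x-Z_x^{(i)}$ satisfies
\[
|\Delta_{i,x}|\le|\eps_i|1_{N_x}(X_i)+R_i,\qquad
R_i=|y_i-f(X_i)|+\Big|\int_{y_i}^{Y_i}q_i(y)\md y\Big|.
\]
The variable $R_i$ does not depend on $x$. By Lemma~\ref{lem:local} and exchangeability, $\E q_i(Y_i)^2\le\E q_i(Y_i)\le C\ell/\rho^2=C\rho$. Lemma~\ref{lem:loo} then gives $\E R_i^2\le C\rho$.

Let $\E_i$ denote conditional expectation given the first $i$ observations. Since $Z_x^{(i)}$ does not involve observation $i$, we have $Z_x-\E Z_x=\sum_im_{i,x}$, with martingale differences $m_{i,x}=\E_i\Delta_{i,x}-\E_{i-1}\Delta_{i,x}$. For every $x$,
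\[
\sum_i\big(m_{i,x}^2+\E_{i-1}m_{i,x}^2\big)\le
V:=C\Big(n\rho+\sup_{z\in I}\sum_i\eps_i^21_{N_z}(X_i)+\sum_i(\E_iR_i^2+\E_{i-1}R_i^2)\Big).
\]
Each $N_z$ is covered by $4d$ members of a fixed family of at most $C/\rho$ strips of width $\rho$. The sum of $\eps_i^2$ over one strip has mean and variance at most $Cn\rho$. The supremum thus has expectation at most $Cn\rho+C\sqrt n$, and so $\E V\le Cn\rho$.

As in Bercu and Touati~\cite{BT}, the inequality $\exp(u-u^2/2)\le1+u+u^2/2$ shows that
\[
\exp\sum_{i\le k}\Big\{\theta m_{i,x}-\frac{\theta^2}2\big(m_{i,x}^2+\E_{i-1}m_{i,x}^2\big)\Big\},\qquad k=0,\dots,n,
\]
is a supermartingale for each real $\theta$. Hence $\E\exp\{\theta(Z_x-\E Z_x)-\theta^2V/2\}\le1$. Sum over both signs of $\theta$ and over the grid $\Gamma=I\cap n^{-1}\mathbb Z^d$. By Jensen's inequality, for $\theta>0$,
\[
\theta\,\E\max_{x\in\Gamma}|Z_x-\E Z_x|\le\theta^2\E V/2+\log\big(2(n+1)^d\big).
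\]
Optimizing over $\theta$ bounds the expected maximum by $C(n\rho\log n)^{1/2}$.

On $\Omega_n$, rounding $x$ to $\Gamma$ changes $Z_x$ by at most $C(\log n)^3$, by \eqref{eq:count}. The same bound follows for $\E Z_x$. Dividing by $n$ and using $\rho^{1/2}=r_n^{1/12}$ completes the proof. \tqed

\paragraph{Proof of Theorem \ref{th:order}.}
We begin with the upper bound. Let $H_j=\{y:y_j\le x_j\}$. The function $\sum_j1_{H_j}-1_{[0,x]}=\min(\sum_j1_{H_j},d-1)$ is decreasing on $I$, so $D_n([0,x])\le\sum_jD_n(H_j)$.

Fix $j$. Almost surely no design point lies on the section $I\cap\{y_j=x_j\}$. Divide this section into at most $C\ell^{1-d}$ cubes $[z_k,z_k']$ of dimension $d-1$ and side at most $\ell$, and put $s_k=f(z_k)$. For each $s$, consider
\[
u_s=\sum_{k:\,s\le s_k}1_{[0,z_k']}-\sum_{k:\,s>s_k}1_{[z_k,\one]}-1_{H_j}.
\]
Every term but the last is decreasing. If $y\le y'$ lie on opposite sides of the section, the segment between them meets some $[z_k,z_k']$, and the $k$th term drops by one. So $u_s$ is decreasing on the design points. Apply \eqref{eq:opt} to $u_s$ and sum over the fitted values $s$. On $\Omega_n$, Lemma~\ref{lem:apriori}(i) yields
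\[
D_n(H_j)\le\sum_k\Big\{D_n([0,z_k']\cap\{\hat f_n\le s_k\})-D_n([z_k,\one]\cap\{\hat f_n>s_k\})\Big\}\le C\ell^2 .
\]
Thus $0\le b_n(x)\le Cr_n$.

For the lower bound let $f_1(x)=-\sum_jx_j$. We show that
\begin{equation}\label{eq:lower}
\liminf_n\,r_n^{-1}\E D_n(f_1)\ge c_0>0,
\end{equation}
with $c_0$ independent of $f$. Let $m=\lceil n^{1/3}\rceil$ if $d=2$ and $m=\lceil n^{1/d}\rceil$ otherwise, so that $1/m=o(\ell)$. Partition $I$ into cubes $Q_k$ of side $1/m$ with lowest corners $k/m$. Let $L_k$ maximize $M_n(L\cap Q_k)$ over lower sets, and put $u=(1_{L_k}-\sum_jk_j)/m$ on $Q_k$. Then $u$ is decreasing and $|u-f_1|\le(d+1)/m$. From $D_n(u)\ge0$ we get
\[
\E D_n(f_1)\ge\E M_n(u-f_1)-\frac{d+1}m\E G_n(|e|)
=m^{d-1}\E\sup_LM_n(L\cap Q_0)-o(r_n).
\]

If $d\ge3$, then $Q_0$ contains exactly one design point with probability bounded away from zero. The expected supremum is then at least a multiple of $1/n$, and \eqref{eq:lower} follows.

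If $d=2$, taking complements and reflecting $Q_0$ in its center shows that the expected supremum is unchanged when all $\eps_i$ are replaced by $-\eps_i$. By symmetrization and Jensen's inequality, it is therefore at least $\frac12\E|\eps_1-\eps_2|$ times the same quantity for random signs. With probability tending to one, $Q_0$ contains at least $n/(2m^2)$ points. Shor's bound then gives a multiple of $r_n/m$, and again \eqref{eq:lower} follows.

Since $f_1(y)+d=\sum_j\int_0^11\{y_j\le s\}\md s$ and $D_n(1)=0$, we have $\E D_n(f_1)\le d\sup_Ib_n$. This proves the lower bound. The last assertion follows from Theorem~\ref{th:KW}. \tqed

\paragraph{Proof of Corollary \ref{cor:donsker}.}
By Theorem~\ref{th:KW}, $\hat F_n-\E\hat F_n=F_n-F+o_p(n^{-1/2})$ uniformly. The functions $(z,y)\mapsto y1\{z\le x\}$, $x\in I$, form a VC class with a square integrable envelope, which gives the first claim. For the second, Lemma~\ref{lem:local} shows that for every smooth $\psi$,
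\[
\E\|\varphi-\Pi\varphi\|_n^2\le2\int(\varphi-\psi)^2+C\ell\|\nabla\psi\|_\infty^2 .
\]
So the left side tends to zero, and $\Var D_n(\varphi)=o(1/n)$ by \eqref{eq:var}. It remains to apply the central limit theorem to $S_n-D_n(\varphi)=n^{-1}\sum_i\varphi(X_i)Y_i$. \tqed

\subsection{Proofs for Section \ref{sec:smooth}}

\paragraph{Proof of Theorem \ref{th:bias}.}
We show that the bias at $t$ exceeds by at most $Cr_n$ the bias in an auxiliary model at \emph{every} point $t'$ of a fixed cube. Averaging over $t'$ then reduces the problem to Lemma~\ref{lem:apriori}.

Fix $t\in I_\delta$, and put
\[
a_j=-\partial_jf(t),\qquad \mu=\Big(\prod_ja_j\Big)^{1/d},\qquad y_j=a_j(x_j-t_j),\qquad \Sigma=\sum_jy_j .
\]
There is $B=B(d,\Lambda)$ such that $|f(x)-f(t)+\Sigma|\le B|y|^2$ on $I$. Let $\alpha=1/(6\Lambda(B+2))$. The auxiliary model has regression function
\[
g(x')=-d\mu\prod_j(x_j'+\alpha)^{1/d},\qquad x'\in I,
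\]
which satisfies (A1) with a constant depending only on $d$ and $\Lambda$. Denote its isotonic estimator by $\hat g_n$.

Fix $t'\in[\alpha,2\alpha]^d$, and let $R=\mu\prod_j(t_j'+\alpha)^{1/d}$. Then $2\alpha/\Lambda\le R\le1/(2(B+2))$. Change variables by
\[
x_j'+\alpha=(t_j'+\alpha)(1+y_j/R).
\]
The map $x\mapsto x'$ sends $t$ to $t'$ and preserves order. By the choice of $R$ it also preserves volume. In the variable $x$, the auxiliary model has a uniform design on a box $I^+$ of volume one. Up to an additive constant, its regression function is
\[
f^+(x)=f(t)+dR-dR\prod_j(1+y_j/R)^{1/d}.
\]
The inequality of arithmetic and geometric means gives $f^+\ge f(t)-\Sigma$, and Taylor's formula gives
\[
f^+(x)=f(t)-\Sigma+\frac{|y|^2-\Sigma^2/d}{2R}+O(|y|^3).
\]
Let $W$ be a closed cube centered at $t$, of small side depending only on $d,\Lambda,\delta$. We can arrange that $W\subset I_{\delta/2}$, that its image lies in $[\alpha/2,3\alpha]^d$, and that on $W$
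\begin{equation}\label{eq:touch}
f^+-f\ge|y|^2-(B+2)\Sigma^2,\qquad 2(B+2)B^2|y|^2\le\tfrac12 .
\end{equation}

Let $\tau=C\ell$ bound the errors of both estimators on $W$, as in Lemma~\ref{lem:apriori}(ii), and put $\kappa=8(B+2)\tau^2$. Couple the two samples so that their design points and errors coincide in $W$. Let $u^+$ be the fit on $I^+$ to the responses $Y_i^+=f^+(X_i^+)+\kappa+\eps_i^+$. Outside an event of probability $2n^{-10}$,
\[
|\hat f_n-f|\le\tau\quad\text{and}\quad|u^+-\kappa-f^+|\le\tau\quad\text{on }W,
\]
and $W$ contains a design point above $t$. We claim that in this case
\begin{equation}\label{eq:claim}
\hat f_n(t)\le u^+(t).
\end{equation}

Suppose instead that $u^+(t)<s<\hat f_n(t)$. Then $|s-f(t)|\le\tau$. Let $A$ be the set of design points in $W$ at which $u^+\le s<\hat f_n$. At these points $f\ge f(t)-2\tau$ and $f^+\le f(t)+2\tau$, whence $|\Sigma|\le2\tau+B|y|^2$. By \eqref{eq:touch},
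\[
4\tau\ge f^+-f\ge|y|^2/2-\kappa\qquad\text{on }A .
\]
So $Y_i^+\ge Y_i$ on $A$, and $A$ lies within distance $C\sqrt\tau$ of $t$.

Let $x\in A\cup\{t\}$, and let $z\in I\setminus W$ with $z\ge x$. The segment from $x$ to $z$ meets the boundary of $W$ at a point where $f\le f(t)-c$. By monotonicity, $\hat f_n(z)\le f(t)-c+\tau<s$. In the same way, $u^+(z)>s$ for all $z\in I^+\setminus W$ with $z\le x$.

This has two consequences. First, $A$ is nonempty: a design point $X_i\ge t$ with $\hat f_n(X_i)=\hat f_n(t)$ must lie in $W$, and it satisfies $u^+(X_i)\le u^+(t)<s$. Second, let $U$ and $L$ be the upper and lower sets generated by $A$. Then $A$ consists exactly of the points of the first design in $U\cap\{\hat f_n>s\}$. It also consists exactly of the points of the second design in $L\cap\{u^+\le s\}$. Applying \eqref{eq:opt} in both models gives
\[
\sum_A(Y_i-s)\ge\sum_A(\hat f_n(X_i)-s)>0\ge\sum_A(u^+(X_i)-s)\ge\sum_A(Y_i^+-s).
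\]
This contradicts $Y_i^+\ge Y_i$ on $A$, and proves \eqref{eq:claim}.

Taking expectations, and using that the fit commutes with the addition of constants, we find
\[
\E\hat f_n(t)-f(t)\le\E\hat g_n(t')-g(t')+Cr_n\qquad\text{for all }t'\in[\alpha,2\alpha]^d .
\]
Integrate against a fixed smooth probability density $\chi$ supported on this cube. In the auxiliary model $\E M_n(\chi)=0$, so parts (iii) and (iv) of Lemma~\ref{lem:apriori} give $|\int\chi(\E\hat g_n-g)|\le Cr_n$. This proves the upper bound.

For the lower bound, take the auxiliary regression function $-g(\one-x')$ and the point $\one-t'$. This produces $f^-(x)=2f(t)-f^+(2t-x)$, which satisfies $f^-\le f(t)-\Sigma$. Moreover, $f-f^-$ obeys \eqref{eq:touch}. The same argument shows that the fit for $f^--\kappa$ is at most $\hat f_n(t)$ at $t$, and we average as before. \tqed

\paragraph{Proof of Theorem \ref{th:compare}.}
Let $\varphi(x)=(\partial^lK)((t-x)/h)$. Then
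\[
h^{d+|l|}\partial^l(\hat f_{ns}-\bar f_n)(t)=D_n(\varphi)-\Big(G_n(\varphi e)-\int\varphi e\Big).
\]
Since $\ell=O(h)$, Lemma~\ref{lem:apriori}(iv) shows that the term in parentheses is $O(r_nh^d)$ on $\Omega_n$. It remains to bound $\E|D_n(\varphi)|$.

For $0\le\theta\le h^2$, the functions $f+\theta\varphi$ satisfy (A1) with a common constant. Let $D^\theta$ and $\Pi_\theta$ denote $D_n(\varphi)$ and $\Pi$ for the responses $Y_i+\theta\varphi(X_i)$. By Theorem~\ref{th:bias} and Lemma~\ref{lem:apriori}(iv),
\begin{equation}\label{eq:meanD}
\sup_{0\le\theta\le h^2}|\E D^\theta|=O(r_nh^d).
\end{equation}
The map $\theta\mapsto D^\theta$ is Lipschitz, with derivative $-\|\varphi-\Pi_\theta\varphi\|_n^2$ almost everywhere. Hence it is nonincreasing, and
\[
\int_0^{h^2}\E\|\varphi-\Pi_\theta\varphi\|_n^2\md\theta=O(r_nh^d).
\]
So there is a nonrandom $\theta$ at which the integrand is $O(r_nh^{d-2})$. Since also $\ell^d=O(r_nh^{d-2})$, the bound \eqref{eq:var} gives $\Var D^\theta=O(r_nh^{d-2}/n)$. Finally, $D^0\ge D^\theta$ and \eqref{eq:meanD} yield
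\[
\E|D^0|\le\E(D^0-D^\theta)+|\E D^\theta|+(\Var D^\theta)^{1/2}
=O\big(r_nh^d+(r_nh^{d-2}/n)^{1/2}\big).
\]
All bounds are uniform in $t\in I_\delta$. Divide by $h^{d+|l|}$. \tqed

\paragraph{Proof of Corollary \ref{cor:clt}.}
In case (i), $r_n/h^2$ has order $n^{-1/6}(\log n)^{3/4}$ for $d=2$ and $n^{-1/21}$ for $d=3$. Theorem~\ref{th:compare} and \eqref{eq:NW} give the equivalence. The limit law of $\bar f_n(t)$ follows from Taylor's formula and the Lindeberg theorem. In case (ii), $h^2$ is of order $r_n$ and $(nh^d)^{-1/2}=O(n^{-1/4})=O(r_n)$, so Theorem~\ref{th:compare} gives the claim. \tqed

\paragraph{Proof of Theorem \ref{th:negative}.}
We modify $f_1(x)=-\sum_jx_j$ into a smooth staircase. Fix a small $\eta>0$. Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $(0,1)^d$, and equal to one on $I_\eta$. Let $\omega$ be smooth and $1$-periodic, with $|\omega|\le1$ and $\omega'\le1-\eta$ everywhere, and $\omega'=1-\eta$ on $[\eta^2,1]$. Put
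\[
\varphi(x)=-\frac{\chi(x)}m\sum_j\omega(mx_j),\qquad f_0=f_1-\varphi .
\]
We fix an integer $m\ge1/\eta$ so large that $-\partial_jf_0\ge\eta-d\|\nabla\chi\|_\infty/m\ge\eta/2$.

Cut each axis at the points $k/m$ and $(k+\eta^2)/m$. This partitions $I$ into $(2m)^d$ boxes, on each of which $\osc_Q(f_0)\le3d/m$. A box with a side of length $\eta^2/m$ has $|Q|^{1-1/d}\le\eta m^{1-d}$. Among the other boxes, at most $4d\eta m^d$ are not contained in $I_\eta$, and on the rest $\osc_Q(f_0)\le d\eta/m$. Hence $\sum_Q\osc_Q(f_0)|Q|^{1-1/d}$ is at most $\eta$ times a constant depending only on $d$. We choose $\eta$ so that this sum is at most $c_0/(4C_0)$.

Let $f=\beta f_0$, where $\beta>0$ is fixed below. By Lemma~\ref{lem:apriori}(iii),
\[
D_n(f_0)\le(c_0/2+o_p(1))r_n .
\]
By \eqref{eq:var}, $\Var D_n(f_1)=O(1/n)=o(r_n^2)$. So \eqref{eq:lower} gives $D_n(f_1)\ge(c_0-o_p(1))r_n$, and subtraction yields $D_n(\varphi)\ge(c_0/2-o_p(1))r_n$. The same bound holds for $\varphi_h=K_h*\varphi$, by Lemma~\ref{lem:apriori}(iii) and $\|\nabla(\varphi_h-\varphi)\|_\infty\to0$.

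Choose $\delta$ so that $\varphi$ is supported in $I_{2\delta}$. Since $K$ is symmetric,
\[
\int\varphi(\hat f_{ns}-\bar f_n)=D_n(\varphi_h)-\Big(G_n(\varphi_he)-\int\varphi_he\Big).
\]
By Lemma~\ref{lem:apriori}(iv) with $Q=I_\delta$, the term in parentheses is at most $C_1\|\nabla\varphi\|_\infty(d\beta+o(1))r_n$ on $\Omega_n$. Neither $C_1$ nor $\varphi$ depends on $\beta$. For $\beta$ small enough we thus have, with probability tending to one,
\[
\int\varphi(\hat f_{ns}-\bar f_n)\ge c_0r_n/4 .
\]
This proves the first inequality. For the second, note that $K_h*f_1=f_1$, so that
\[
\int\varphi(\bar f_n-f)=\beta\int\varphi(\varphi-\varphi_h)+M_n(\varphi_h).
\]
The first term is nonnegative, because $\|\varphi_h\|_{L^2}\le\|\varphi\|_{L^2}$. The second is $O_p(n^{-1/2})=o_p(r_n)$. Hence $\int\varphi(\hat f_{ns}-f)\ge c_0r_n/5$ with probability tending to one. \tqed

\end{document}
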